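\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}

\title{A Note on the Smallest Suprema of Sums of Independent Band-Limited Spherical Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Marinucci and Vadlamani proved that a normalized Gaussian needlet field of degree $L$ on the sphere reaches the height $(1-o(1))\sqrt{4\log L}$. We ask how much independence this bound needs when Gaussianity is dropped. Consider the normalized sum of $n$ independent, isotropic, symmetrically distributed fields, each with unit $L^{2}$ norm and no multipole of degree below $L$. We show that, as $L,n\rightarrow\infty$, its supremum is at least
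\[
(1-o(1))\sqrt{4\min\{\log L,\ \kappa\log n\}},\qquad \kappa=\min_{s>0}\frac{e^{s}-1}{s^{2}}=1.5441\ldots,
\]
in probability and in mean. Band-limited examples, with a large but fixed ratio between the band edges, come arbitrarily close to this value. The Gaussian lower bound thus holds for all such sums of $L^{\theta}$ terms if and only if $\theta\geq1/\kappa=0.6476\ldots$. We also obtain almost sure results for needlet transforms of isotropic fields with independent multipoles, under conditions on their empirical power spectrum.

\begin{itemize}
\item Keywords and Phrases: Spherical Random Fields, Suprema, Non-Gaussian Fields, Needlets, Second Moment Method

\item AMS Classification: 60G60; 60G70, 60G50, 42C10
\end{itemize}
\end{abstract}

\section{Introduction}

A random trigonometric polynomial of degree $L$ and unit variance typically reaches a height of order $\sqrt{\log L}$ (\cite{SZ},\cite{halasz}). This note deals with the corresponding lower bound on the unit sphere $S^{2}$, for fields which need not be Gaussian.

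Let $\mu$ be the uniform probability measure on $S^{2}$, and $\Vert\cdot\Vert_{p}$ the norm of $L^{p}(\mu)$. The \emph{multipole} of degree $\ell$ of a real function is its projection on the spherical harmonics of degree $\ell$. The function has \emph{spectrum in} $I$ if its multipoles vanish for $\ell\notin I$. A random field $f$ is \emph{isotropic} if $f\circ g$ has the same law as $f$ for all $g\in SO(3)$, and \emph{symmetric} if $-f$ has the same law as $f$.

Let $T=\sum_{\ell\geq1}T_{\ell}$ be an isotropic field whose multipoles satisfy
\begin{equation}
\E T_{\ell}(x)^{2}=\frac{2\ell+1}{4\pi}C_{\ell},\qquad c_{1}\ell^{-\alpha}\leq C_{\ell}\leq c_{2}\ell^{-\alpha},  \label{spec}
\end{equation}
for some $\alpha>2$ and $c_{1},c_{2}>0$. Given a continuous function $b\not\equiv0$ supported in $[\frac{1}{2},2]$, the needlet components of $T$ and their normalized versions are
\[
\beta_{j}:=\sum_{\ell}b\Big(\frac{\ell}{\ell_{j}}\Big)T_{\ell},\qquad\widetilde{\beta}_{j}:=\frac{\beta_{j}}{\sqrt{\E\beta_{j}(x)^{2}}},\qquad\ell_{j}:=2^{j}.
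\]
For Gaussian $T$, with $b$ smooth and $\ell^{\alpha}C_{\ell}$ a rational function, Marinucci and Vadlamani \cite{MV} proved that almost surely
\begin{equation}
1\leq\liminf_{j}\frac{\sup\widetilde{\beta}_{j}}{\sqrt{4\log\ell_{j}}}\leq\limsup_{j}\frac{\sup\widetilde{\beta}_{j}}{\sqrt{4\log\ell_{j}}}\leq\gamma  \label{MV}
\end{equation}
for some finite $\gamma$, and that bounds of the same form hold for $\E\sup\widetilde{\beta}_{j}$. Estimates of order $\sqrt{\log L}$ for random waves on compact manifolds are given in (\cite{BL},\cite{CH}). The high maxima of stationary Gaussian fields are understood in much finer detail, see \cite{BH}.

The lower bound in (\ref{MV}) is obtained by whitening the values of the field on a grid, a step which produces independent variables because the field is Gaussian. One cannot simply pass to independent non-Gaussian harmonic coefficients, since these are incompatible with isotropy (\cite{BM}). A common way to build non-Gaussian isotropic fields is instead to superpose randomly rotated waves, see for instance \cite{GM}. General results on maxima do not cover such sums without further assumptions. Gaussian approximation theorems such as those of \cite{CCKK} need higher moments of the summands or of their suprema, and the minorations of \cite{latala} need log-concavity. The heavy-tailed inequalities of (\cite{BK},\cite{chang}) concern the largest possible expected maximum, whereas we are interested in the smallest.

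We therefore ask how many independent summands force the Gaussian lower bound, when nothing is assumed about their shape. Call a field \emph{admissible} if it is continuous, isotropic and symmetric, with $\Vert f\Vert_{2}=1$ almost surely. Any continuous function of unit norm becomes admissible after a uniform random rotation and a random change of sign. We write
\begin{equation}
F:=\frac{f_{1}+\cdots+f_{n}}{\sqrt{n}},\qquad\kappa:=\min_{s>0}\frac{e^{s}-1}{s^{2}},\qquad\tau:=\sqrt{4\min\{\log L,\kappa\log n\}}.  \label{tau}
\end{equation}
Our main result is the following.

\begin{theorem}
\label{main}For every $\varepsilon\in(0,1)$ there exist $\tau_{\varepsilon},B_{\varepsilon}<\infty$ such that the following holds for all integers $L,n$ with $\tau\geq\tau_{\varepsilon}$.

(a) For all independent admissible fields $f_{1},\ldots,f_{n}$ with spectrum in $[L,\infty)$,
\[
\PP\left(\sup F\leq(1-\varepsilon)\tau\right)\leq e^{-\sqrt{\tau}}\qquad\text{and}\qquad\E\sup F\geq(1-\varepsilon)\tau.
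\]

(b) There are i.i.d. admissible fields with spectrum in $[L,B_{\varepsilon}L]$ for which
\[
\E\Vert F\Vert_{\infty}\leq(1+\varepsilon)\tau.
\]

(c) There are i.i.d. admissible fields with spectrum in $[L,4L]$ for which
\[
\E\Vert F\Vert_{\infty}\leq(1+\varepsilon)\sqrt{4\min\{\log L,2\kappa\log n\}}.
\]
\end{theorem}

With $n=L^{\theta}$ summands, the best constant in front of $\sqrt{4\log L}$ is thus $\min\{1,\sqrt{\kappa\theta}\}$, and the critical exponent is $1/\kappa=0.6476\ldots$. The examples in (b) need a band ratio which grows as $\varepsilon\rightarrow0$. For the ratio $4$ used in \cite{MV}, parts (a) and (c) only place the critical exponent between $1/(2\kappa)$ and $1/\kappa$. Symmetry cannot be dropped in (a), as we show at the end of Section 2.

A needlet component contains a number of multipoles of order $\ell_{j}$, which is well above the threshold. This leads to the next result, where
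\[
R_{\ell}:=\frac{\Vert T_{\ell}\Vert_{2}^{2}}{\E\Vert T_{\ell}\Vert_{2}^{2}}
\]
is the ratio of the empirical to the true power spectrum.

\begin{theorem}
\label{needlets}Let $T$ be an isotropic field with independent multipoles which satisfies (\ref{spec}).

(a) If the multipoles are symmetric and $\E R_{\ell}^{2}=O(\ell^{1-1/\kappa})$, then the lower bound in (\ref{MV}) holds almost surely, and also for $\E\sup\widetilde{\beta}_{j}$.

(b) If $R_{\ell}\leq r_{\ell}$ almost surely, for a deterministic sequence $r_{\ell}=o(\log\ell)$, then, with no symmetry assumption,
\[
\lim_{j}\frac{\E\sup\widetilde{\beta}_{j}}{\sqrt{4\log\ell_{j}}}=1\qquad\text{and}\qquad\PP\left(\lim_{j}\frac{\sup\widetilde{\beta}_{j}}{\sqrt{4\log\ell_{j}}}=1\right)=1.
\]

(c) In (b), $o(\log\ell)$ cannot be replaced by $O(\log\ell)$. For any given $\{C_{\ell}\}$ and $b$, the upper limits of both ratios can then be made larger than any prescribed constant.
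\end{theorem}

Part (b) applies to any deterministic function whose multipoles have the norms prescribed by (\ref{spec}), once each multipole is rotated uniformly and independently. It is a spherical version of the theorem of Salem--Zygmund and Hal\'{a}sz, with rotations in place of random phases. Its proof also gives $\gamma=1$ for Gaussian fields, a routine fact which we do not claim as new. We do not know whether the exponent in Theorem \ref{needlets}(a) is optimal.

The examples of Theorem \ref{main} are built in Section 2, its lower bound is proved in Section 3, and Section 4 contains the proof of Theorem \ref{needlets}. The two terms in $\tau$ correspond to two scales. A wavelength cell has measure about $L^{-2}$, and in the extremal example each summand lives on a cap of measure about $n^{-1}\log n$. Accordingly, we use a second moment argument with two truncations, an idea which comes from Derrida's generalized random energy model (\cite{derrida},\cite{kistler}). The new ingredient is a change of measure whose odd part is exactly linear in the field. It lets us carry out this argument without knowing where the summands are concentrated.

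\section{Random Caps and Upper Bounds}

Parts (b) and (c) of Theorem \ref{main} will follow from the next result. Its first part is a standard net argument.

\begin{proposition}
\label{upper}(i) Let $\tau=\sqrt{4\log L}$, and let $F$ be a random polynomial of degree at most $2L$ such that $\E e^{\pm\tau F(x)}\leq2e^{\tau^{2}/2}$ for all $x$. Then, for each $\varepsilon>0$ and as $L\rightarrow\infty$,
\[
\E\Vert F\Vert_{\infty}\leq(1+o(1))\tau,\qquad\PP\left(\Vert F\Vert_{\infty}>(1+\varepsilon)\tau\right)\leq C_{\varepsilon}L^{-\varepsilon}.
\]

(ii) Let $\Omega$ be a complex polynomial of degree $d\geq1$, with $\Omega(0)=0$ and $|\Real\Omega|\leq1$ on the unit circle. Let $\sigma^{2}$ be the mean of $(\Real\Omega)^{2}$ on that circle. For $L\geq2n$ and $n$ large, there are i.i.d. admissible fields with spectrum in $[L,4dL]$ for which
\[
\E\Vert F\Vert_{\infty}\leq\left(\sigma^{-1}+o(1)\right)\sqrt{4\kappa\log n}
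\]
as $n\rightarrow\infty$, uniformly in $L$.
\end{proposition}

\begin{proof}
(i) On each great circle $F$ is a trigonometric polynomial of degree at most $2L$, so its derivative is bounded by $2L\Vert F\Vert_{\infty}$. For $\eta\in(0,1)$ there is hence a net of at most $C_{\eta}L^{2}$ points on which $\max|F|\geq(1-\eta)\Vert F\Vert_{\infty}$. Since $L^{2}=e^{\tau^{2}/2}$, summing over the net gives
\[
\E\exp\left\{(1-\eta)\tau\Vert F\Vert_{\infty}\right\}\leq4C_{\eta}e^{\tau^{2}}.
\]
The first claim follows from Jensen's inequality. The second follows from Markov's inequality, with $(1-\eta)(1+\varepsilon)=1+\varepsilon/4$.

(ii) We multiply a polynomial approximation of the indicator of a cap by a bounded wave of high frequency.

\emph{The envelope.} Let $s_{0}$ attain the minimum defining $\kappa$, and put
\[
K:=\left\lceil\frac{\log n}{e^{s_{0}}-1}\right\rceil,\qquad q:=\frac{K}{n},\qquad t(x):=\frac{1-x_{1}}{2}.
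\]
Under $\mu$, $t$ is uniform on $[0,1]$. Let $S$ be the $K$-th smallest of $n-1$ independent uniform variables on $[0,1]$, so that $\E S=q$ and $\mathrm{Var}\,S\leq q^{2}/K$. The function
\[
\phi(x):=\PP(S>t(x))=\sum_{i<K}\binom{n-1}{i}t(x)^{i}(1-t(x))^{n-1-i}
\]
is a polynomial of degree less than $n$, with values in $[0,1]$. If $S^{\prime}$ is an independent copy of $S$, then
\begin{equation}
\int\phi^{2}d\mu=\E\min(S,S^{\prime})=q(1+O(K^{-1/2})),\qquad\int t\phi\,d\mu=\frac{\E S^{2}}{2}\leq q^{2}.  \label{env}
\end{equation}
Let $\phi^{\ast}(x)$ be the maximum of $\phi$ within distance $n^{-1/2}$ of $x$. The function $\sqrt{t}$ is the sine of half the distance from $(1,0,0)$, so it is $1$-Lipschitz. Therefore $\phi^{\ast}(x)\leq\PP(\sqrt{S}+n^{-1/2}>\sqrt{t(x)})$, and
\begin{equation}
\int\phi^{\ast}d\mu\leq\E\big(\sqrt{S}+n^{-1/2}\big)^{2}\leq q(1+K^{-1/2})^{2}.  \label{star}
\end{equation}

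\emph{The wave.} Let $m:=L+n$, write $(1-y)^{-m/2}=\sum_{i\geq0}a_{i}y^{i}$, and set
\[
Z(x):=(x_{1}+\mathrm{i}x_{2})^{m}\sum_{i\leq L}a_{i}x_{3}^{2i}=|Z(x)|e^{\mathrm{i}m\vartheta},
\]
where $\vartheta$ is the longitude of $x$. For $y=x_{3}^{2}<1$, the numbers $a_{i}y^{i}(1-y)^{m/2}$ form a negative binomial distribution with mean $my/(2-2y)$, and $|Z(x)|$ is the mass it gives to $\{0,\ldots,L\}$. Since $m\leq2L$, Markov's inequality yields
\begin{equation}
0\leq1-|Z(x)|\leq\min\Big\{1,\frac{y}{1-y}\Big\}\leq2y\leq8t(x).  \label{carrier}
\end{equation}

Now let $f:=\phi\,\Real\Omega(Z)$. By the maximum principle, $|f|\leq\phi$. The degree of $f$ is at most $n+d(3L+n)\leq4dL$. As a function of $\vartheta$, $f$ only contains frequencies of absolute value at least $m-n=L$, so it is orthogonal to all spherical harmonics of degree less than $L$. Its spectrum therefore lies in $[L,4dL]$.

To compute its norm, note that the frequencies of $\phi^{2}$ in $\vartheta$ are smaller than $2n\leq m$ in absolute value, while those of $(\Real\Omega(e^{\mathrm{i}m\vartheta}))^{2}-\sigma^{2}$ are nonzero multiples of $m$. These two functions are thus orthogonal. Since $(\Real\Omega)^{2}$ is Lipschitz on the unit disc, (\ref{env}) and (\ref{carrier}) give
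\begin{equation}
\Vert f\Vert_{2}^{2}=\sigma^{2}\int\phi^{2}d\mu+O_{\Omega}\Big(\int t\phi\,d\mu\Big)=(\sigma^{2}+o(1))q.  \label{norm}
\end{equation}

\emph{The sum.} Let $f_{k}:=\epsilon_{k}\,f\circ g_{k}/\Vert f\Vert_{2}$, with independent uniform signs $\epsilon_{k}$ and rotations $g_{k}$. Take an $n^{-1/2}$-net $\Xi$ with at most $Cn$ points. Then
\[
\Vert F\Vert_{\infty}\leq\frac{1}{\sqrt{n}\Vert f\Vert_{2}}\max_{z\in\Xi}\sum_{k}\phi^{\ast}(g_{k}z).
\]
As $0\leq\phi^{\ast}\leq1$, we have $\E e^{s_{0}\phi^{\ast}(g_{k}z)}\leq1+(e^{s_{0}}-1)\int\phi^{\ast}d\mu$. Jensen's inequality and (\ref{star}) then give
\[
\E\max_{z\in\Xi}\sum_{k}\phi^{\ast}(g_{k}z)\leq\frac{\log(Cn)+(1+o(1))(e^{s_{0}}-1)K}{s_{0}}=\frac{(2+o(1))\log n}{s_{0}}.
\]
By (\ref{norm}), $\sqrt{n}\Vert f\Vert_{2}=(\sigma+o(1))\sqrt{K}$. The claim follows, because $K\sim\log n/(\kappa s_{0}^{2})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b),(c)]
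First let each $f_{k}$ be uniform on the unit sphere of the space of harmonics of degree $L$. A Gaussian harmonic of unit variance has the law of $f_{k}$ times an independent factor with second moment one. By Jensen's inequality, the even moments of $f_{k}(x)$ are then at most those of a standard Gaussian variable, whence $\E e^{sF(x)}\leq e^{s^{2}/2}$ for all $s$. Proposition \ref{upper}(i) gives $\E\Vert F\Vert_{\infty}\leq(1+o(1))\sqrt{4\log L}$ for every $n$.

This settles both claims when the minimum equals $\log L$. Otherwise $n\leq L^{1/\kappa}$, so that $L\geq2n$ for large $\tau$, and we use Proposition \ref{upper}(ii). For (c), take $\Omega(z)=z$, for which $\sigma^{2}=1/2$. For (b), let $\Real\Omega(e^{\mathrm{i}\vartheta})$ be a Fej\'{e}r mean of the square wave $\mathrm{sign}(\cos\vartheta)$. It has mean zero and is bounded by one, and $\sigma\rightarrow1$ as its degree grows.
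\end{proof}

The same construction shows that symmetry is needed in Theorem \ref{main}(a). Omit the signs $\epsilon_{k}$, and let $\Real\Omega$ be one minus a Fej\'{e}r kernel. Then $f\leq\phi$ and (\ref{norm}) still hold, so $\E\sup F\leq(\sigma^{-1}+o(1))\sqrt{4\kappa\log n}$. Now $\sigma$ can be arbitrarily large.

\section{Change of Measure and Lower Bounds}

We prove Theorem \ref{main}(a) in a form which allows unequal and random norms. The theorem is the case $X_{k}=f_{k}/\sqrt{n}$.

\begin{proposition}
\label{lower}Let $F=\sum_{k}X_{k}$ be a finite sum of independent, continuous, isotropic and symmetric fields with spectrum in $[L,\infty)$. Assume that, for some real $n>1$,
\begin{equation}
\sum_{k}\E X_{k}(x)^{2}=1,\qquad\max_{k}\E X_{k}(x)^{2}\leq\frac{1}{n},\qquad\sum_{k}\E\Vert X_{k}\Vert_{2}^{4}\leq\frac{1}{n},  \label{hyp}
\end{equation}
and define $\tau$ by (\ref{tau}). For $\varepsilon\in(0,1)$ and $\tau\geq\tau_{\varepsilon}$,
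\[
\PP\left(\sup F\leq(1-\varepsilon)\tau\right)\leq e^{-\sqrt{\tau}}\qquad\text{and}\qquad\E\sup F\geq(1-\varepsilon)\tau.
\]
\end{proposition}

We need four lemmas. The first is the only place where the spectrum is used. We write $\mu^{2}$ for $\mu\otimes\mu$.

\begin{lemma}
\label{decor}Let $X_{k}$ be continuous isotropic fields with spectrum in $[L,\infty)$ and $\sum_{k}\E X_{k}(x)^{2}=1$. If $\chi$ is a Borel function with $|\chi(s)|\leq|s|$, then for all $\delta>0$
\[
\mu^{2}\Big\{(x,y):\Big|\sum_{k}\E\left[\chi(X_{k}(x))X_{k}(y)\right]\Big|>\delta\Big\}\leq L^{-2}\delta^{-4}.
\]
\end{lemma}

\begin{proof}
Let $A_{\theta}$ be the operator of averaging over circles of radius $\theta$. It multiplies the multipole of degree $\ell$ by the Legendre polynomial $P_{\ell}(\cos\theta)$, and $|P_{\ell}(\cos\theta)|\leq(\ell\sin\theta)^{-1/2}$ by Theorem 7.3.3 of \cite{szego}. If $x,y$ are at distance $\theta$, isotropy gives
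\[
\left|\E\left[\chi(X_{k}(x))X_{k}(y)\right]\right|=\left|\E\langle\chi\circ X_{k},A_{\theta}X_{k}\rangle\right|\leq(L\sin\theta)^{-1/2}\,\E\Vert X_{k}\Vert_{2}^{2}.
\]
The sum over $k$ can thus exceed $\delta$ only if $\sin\theta<L^{-1}\delta^{-2}$. It remains to note that $\mu^{2}\{\sin\theta<s\}\leq s^{2}$ for all $s>0$.
\end{proof}

\begin{lemma}
\label{second}Let $W_{x}\geq0$ be random variables and $G_{x}\subset\{F(x)\geq v\}$ events, depending measurably on $x\in S^{2}$. Suppose that $\delta\in(0,1)$, that $\E[W_{x};G_{x}]\geq1-\delta$ for all $x$, and that
\[
\int\E[W_{x}W_{y};G_{x}]\,d\mu^{2}\leq1+\delta.
\]
Then $\PP(\sup F<v)\leq3\delta$.
\end{lemma}

\begin{proof}
Let $I:=\int W_{x}\mathbf{1}_{G_{x}}d\mu$. By the Cauchy--Schwarz inequality,
\[
\PP(\sup F\geq v)\geq\PP(I>0)\geq\frac{(\E I)^{2}}{\E I^{2}}\geq\frac{(1-\delta)^{2}}{1+\delta},
\]
which is at least $1-3\delta$.
\end{proof}

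\begin{lemma}
\label{spike}Let $F=\sum_{k}X_{k}$ be a finite sum of independent, continuous, zero-mean fields, with $\E F(x)^{2}=1$ for all $x$. If $U,J>0$ and $\sum_{k}\PP(\sup X_{k}>U)\geq J$, then
\[
\PP(\sup F\leq U/2)\leq e^{-J}+4(J+1)U^{-2}.
\]
\end{lemma}

\begin{proof}
Put $q_{k}:=\PP(\sup X_{k}>U)$, and choose a set of indices on which the sum of the $q_{k}$ lies in $[J,J+1]$. With probability at least $1-e^{-J}$, one of these indices has $\sup X_{k}>U$. Let $x_{k}$ be a measurably chosen maximizer of $X_{k}$. Given $X_{k}$, the variable $(F-X_{k})(x_{k})$ has mean zero and variance at most one. Hence $\PP(\sup X_{k}>U,\,F(x_{k})\leq U/2)\leq4q_{k}U^{-2}$, and we sum over the chosen indices.
\end{proof}

The change of measure is built from the even function
\[
\psi(s):=\left\{
\begin{array}{ll}
\sqrt{1+s^{2}}, & |s|\leq2, \\
|s|, & |s|>2,
\end{array}
\right.
\]
which satisfies $\psi(s)+s\geq0$ and $0\leq\psi(s)-1\leq\min\{|s|,s^{2}/2\}$. The two constants in $\tau$ come from the next lemma.

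\begin{lemma}
\label{tilt}Let $\xi$ be a symmetric variable with finite variance, and let $\nu:=\E\psi(\xi)$. For an absolute constant $C$ and all $0<a\leq1/2$,
\begin{align*}
\E\Big(\frac{\psi(\xi)+\xi}{\nu}\Big)^{1+a}&\leq\exp\Big\{\Big(\frac{a}{2}+Ca^{2}\Big)\E\xi^{2}\Big\},\\
\E\Big(\frac{\psi(\xi)}{\nu}\Big)^{1+a}&\leq\exp\Big\{\Big(\frac{a}{4\kappa}+Ca^{2}\Big)\E\xi^{2}\Big\}.
\end{align*}
\end{lemma}

\begin{proof}
Let $h(z):=z\log z-z+1$, with $h(0)=1$. We first show that, for $s\geq0$,
\begin{equation}
\frac{h(\psi(s)+s)+h(\psi(s)-s)}{2}\leq\frac{s^{2}}{2},\qquad h(\psi(s))\leq\frac{s^{2}}{4\kappa}.  \label{ent}
\end{equation}
For $s\leq2$ we have $\psi(s)\pm s=\exp(\pm\mathrm{arsinh}\,s)$, so the first left-hand side equals
\[
s\,\mathrm{arsinh}\,s-\sqrt{1+s^{2}}+1=\int_{0}^{s}\mathrm{arsinh}\,r\,dr\leq\frac{s^{2}}{2}.
\]
For $s>2$ it equals $s\log(2s)-s+1$. This function is less than $2$ at $s=2$, and its derivative is $\log(2s)\leq s$. The first inequality follows.

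For the second, when $s>2$ the definition of $\kappa$ gives
\[
h(s)=\sup_{r\geq0}\,(sr-e^{r}+1)\leq\sup_{r\geq0}\,(sr-\kappa r^{2})=\frac{s^{2}}{4\kappa}.
\]
When $s\leq2$, note that $v\mapsto h(\sqrt{1+v})$ is convex on $[0,4]$. Indeed its derivative is $(\log z)/(2z)$ with $z=\sqrt{1+v}<e$, which is increasing. Hence $h(\psi(s))\leq s^{2}h(\sqrt{5})/4$. Finally, $h(\sqrt{5})/4=0.1408\ldots<1/7<1/(4\kappa)$, since $\kappa\leq e-1$.

Next, $\max\{z,z^{3/2}\}\log^{2}z\leq C(z-1)^{2}$ for all $z>0$. Taylor's formula in the variable $a$ therefore gives
\[
z^{1+a}\leq1+(1+a)(z-1)+ah(z)+Ca^{2}(z-1)^{2},\qquad z\geq0.
\]
Take $z=\psi(\xi)+\xi$ or $z=\psi(\xi)$. In both cases $\E z=\nu\geq1$ and $|z-1|\leq2|\xi|$. Since $1+(1+a)(\nu-1)\leq\nu^{1+a}$, we obtain
\[
\E(z/\nu)^{1+a}\leq1+a\E h(z)+4Ca^{2}\E\xi^{2}.
\]
We conclude by (\ref{ent}) and the symmetry of $\xi$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
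Put $\eta:=\varepsilon/6$, $u:=(1-\eta)\tau$ and $U:=e^{\sqrt{u}}$. Below, $\tau$ is large, and the constants $c>0$ and those implied by $O(\cdot)$ depend only on $\varepsilon$. By the definition of $\tau$,
\begin{equation}
L^{-2}e^{(1+\eta)u^{2}/2}\leq e^{-cu^{2}},\qquad n^{-1}e^{(1+\eta)u^{2}/(4\kappa)}\leq e^{-cu^{2}}.  \label{room}
\end{equation}
It is enough to prove that
\begin{equation}
\PP\left(\sup F<(1-4\eta)u\right)\leq e^{-\sqrt{\tau}}.  \label{goal}
\end{equation}
Indeed $(1-4\eta)u\geq(1-5\eta)\tau$, and on the exceptional event we can bound $\sup F$ from below by $F(x)$, for which $\E|F(x)|\leq1$.

We distinguish three cases according to the sizes of
\[
v:=\sum_{k}\E[X_{k}(x)^{2};|X_{k}(x)|>1],\qquad p:=\sum_{k}\PP(|X_{k}(x)|>1)\leq1,
\]
which do not depend on $x$.

\emph{The change of measure.} In the first two cases we shall choose a Borel odd function of at most linear growth, and apply it to $X_{k}(x)$ to obtain variables $\xi_{k}(x)$. They will satisfy
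\begin{equation}
\psi(\xi_{k}(x))-1\leq e^{u}X_{k}(x)^{2}.  \label{dom}
\end{equation}
Write $\psi_{k}(x):=\psi(\xi_{k}(x))$ and $\nu_{k}:=\E\psi_{k}(x)$. By (\ref{hyp}), (\ref{room}) and (\ref{dom}),
\begin{equation}
1\leq\nu_{k}\leq1+e^{-cu^{2}}.  \label{nu}
\end{equation}
Define
\[
W_{x}:=\prod_{k}\frac{\psi_{k}(x)+\xi_{k}(x)}{\nu_{k}},\qquad V_{x}:=\prod_{k}\frac{\psi_{k}(x)}{\nu_{k}},\qquad d\Q_{x}:=W_{x}\,d\PP.
\]
Then $\Q_{x}$ is a probability measure, under which the $X_{k}$ are still independent. By symmetry $\E[\psi_{k}(x)\xi_{k}(y)]=0$. Also,
\[
\E[\psi_{k}(x)\psi_{k}(y)]\leq\nu_{k}^{2}+\E[(\psi_{k}(x)-1)(\psi_{k}(y)-1)].
\]
Multiplying over $k$, we find
\begin{equation}
\E[W_{x}W_{y}]\leq\exp\Big\{H(x,y)+\sum_{k}\nu_{k}^{-2}\,\E[\xi_{k}(x)\xi_{k}(y)]\Big\},  \label{WW}
\end{equation}
where $H(x,y):=\sum_{k}\E[(\psi_{k}(x)-1)(\psi_{k}(y)-1)]\geq0$. By (\ref{hyp}) and (\ref{dom}),
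\[
\int H\,d\mu^{2}=\sum_{k}\E\Big(\int(\psi_{k}-1)\,d\mu\Big)^{2}\leq\frac{e^{2u}}{n},
\]
and hence
\begin{equation}
\mu^{2}\{H>e^{-u}\}\leq e^{3u}/n.  \label{linked}
\end{equation}

We shall write $Y_{k}:=X_{k}(x)\mathbf{1}\{|X_{k}(x)|\leq1\}$. We shall also use Bernstein's inequality, in the following form: a sum of independent variables in $[-1,1]$, with variance $O(u)$, deviates from its mean by more than $\eta u$ with probability $O(e^{-cu})$.

\emph{Case 1: $v\leq2\eta$.} Take $\xi_{k}:=uX_{k}$, so that (\ref{dom}) holds, and let
\[
G_{x}:=\left\{F(x)\geq(1-4\eta)u,\quad W_{x}\leq e^{(1+\eta)u^{2}/2},\quad V_{x}\leq e^{(1+\eta)u^{2}/(4\kappa)}\right\}.
\]
We first show that $\Q_{x}(G_{x})=1-O(e^{-cu})$. Since $\psi(s)+s=0$ for $s<-2$, we have $\Q_{x}$-almost surely $X_{k}(x)\geq-1$, and so $F(x)\geq\sum_{k}Y_{k}$. By symmetry and (\ref{nu}),
\[
\sum_{k}\E_{\Q_{x}}Y_{k}=\sum_{k}\frac{u\,\E Y_{k}^{2}}{\nu_{k}}\geq(1-3\eta)u,\qquad\sum_{k}\E_{\Q_{x}}Y_{k}^{2}\leq\sum_{k}\E[\psi_{k}(x)Y_{k}^{2}]\leq1+u.
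\]
Bernstein's inequality thus takes care of the first condition in $G_{x}$. For the other two, note that $\E_{\Q_{x}}W_{x}^{a}=\E W_{x}^{1+a}$ and, by symmetry, $\E_{\Q_{x}}V_{x}^{a}=\E V_{x}^{1+a}$. By Lemma \ref{tilt} and Markov's inequality, each of these conditions fails with $\Q_{x}$-probability at most
\[
\exp\Big\{\Big(Ca^{2}-\frac{a\eta}{4\kappa}\Big)u^{2}\Big\}.
\]
This is at most $e^{-cu^{2}}$ when $a$ is a small multiple of $\eta$.

We turn to the second moment. Besides (\ref{WW}), we use the identity
\begin{align}
\E\Big[\frac{W_{x}}{V_{x}}W_{y}\Big]&=\prod_{k}\E\Big[\Big(1+\frac{\xi_{k}(x)}{\psi_{k}(x)}\Big)\frac{\psi_{k}(y)+\xi_{k}(y)}{\nu_{k}}\Big]\nonumber\\
&=\prod_{k}\Big(1+\frac{1}{\nu_{k}}\E\Big[\frac{\xi_{k}(x)}{\psi_{k}(x)}\xi_{k}(y)\Big]\Big),  \label{key}
\end{align}
in which the two odd terms have vanished by symmetry. The remaining term is linear in $X_{k}(y)$, so Lemma \ref{decor} applies to it however large $H(x,y)$ may be.

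Let $D_{1}$ be the set of pairs $(x,y)$ at which at least one of the sums
\[
\sum_{k}\E[\xi_{k}(x)\xi_{k}(y)],\qquad\sum_{k}\E\Big[\frac{\xi_{k}(x)}{\psi_{k}(x)}\xi_{k}(y)\Big]
\]
exceeds $e^{-u}$. Lemma \ref{decor}, with $\chi(s)=s$ and with $\chi(s)=s/\psi(us)$, gives $\mu^{2}(D_{1})\leq2u^{8}e^{4u}L^{-2}$. In each sum, the absolute values of the terms add up to at most $u^{2}$. By (\ref{nu}), inserting the factors $\nu_{k}^{-1}$ or $\nu_{k}^{-2}$ therefore changes the sums by less than $e^{-u}$. Let $D_{2}:=\{H>e^{-u}\}\setminus D_{1}$. Then
\[
\E[W_{x}W_{y};G_{x}]\leq\left\{
\begin{array}{ll}
e^{(1+\eta)u^{2}/2} & \text{on }D_{1}, \\
2e^{(1+\eta)u^{2}/(4\kappa)} & \text{on }D_{2}, \\
\exp(3e^{-u}) & \text{elsewhere.}
\end{array}
\right.
\]
The first line uses the bound on $W_{x}$ and $\E W_{y}=1$. The second uses the bound on $V_{x}$ and (\ref{key}). The third follows from (\ref{WW}). By (\ref{room}) and (\ref{linked}), the integrals over $D_{1}$ and $D_{2}$ are at most $e^{O(u)-cu^{2}}$. Lemma \ref{second} thus applies with $\delta=O(e^{-cu})$, and (\ref{goal}) follows.

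\emph{Case 2: $p\geq\eta U^{-2}$.} Put $\lambda:=2u/p$, so that $2<\lambda\leq e^{3\sqrt{u}}$, and take
\[
\xi_{k}(x):=\lambda\,\mathrm{sign}(X_{k}(x))\,\mathbf{1}\{|X_{k}(x)|>1\}.
\]
Again (\ref{dom}) holds. The factor $\psi_{k}(x)+\xi_{k}(x)$ equals $2\lambda$ if $X_{k}(x)>1$, equals $0$ if $X_{k}(x)<-1$, and equals $1$ otherwise. Let $N_{x}$ be the number of indices with $X_{k}(x)>1$. Then $\Q_{x}$-almost surely $F(x)\geq N_{x}+\sum_{k}Y_{k}$, and
\[
\E_{\Q_{x}}N_{x}=(2-o(1))u,\qquad\E_{\Q_{x}}Y_{k}=0,\qquad\sum_{k}\E_{\Q_{x}}Y_{k}^{2}\leq1.
\]
By Bernstein's inequality, $G_{x}:=\{F(x)\geq u,\ N_{x}\leq3u\}$ has $\Q_{x}$-probability $1-O(e^{-cu})$. On this event $W_{x}\leq(2\lambda)^{3u}=e^{O(u^{3/2})}$. Moreover $|\xi_{k}|\leq2(\psi_{k}-1)$, so (\ref{WW}) gives $\E[W_{x}W_{y}]\leq e^{5H(x,y)}$. Using (\ref{linked}), we obtain
\[
\int\E[W_{x}W_{y};G_{x}]\,d\mu^{2}\leq\exp(5e^{-u})+n^{-1}e^{O(u^{3/2})}=1+O(e^{-u}).
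\]
Lemma \ref{second} again yields (\ref{goal}).

\emph{Case 3: $v>2\eta$ and $p<\eta U^{-2}$.} Now $\sum_{k}\E[X_{k}(x)^{2};|X_{k}(x)|>U]\geq v-pU^{2}>\eta$. Integrating over $x$, and using the Cauchy--Schwarz inequality and (\ref{hyp}), we get
\[
\eta\leq\sum_{k}\E\left[\Vert X_{k}\Vert_{2}^{2};\Vert X_{k}\Vert_{\infty}>U\right]\leq\Big(\frac{1}{n}\sum_{k}\PP(\Vert X_{k}\Vert_{\infty}>U)\Big)^{1/2}.
\]
By symmetry, $\sum_{k}\PP(\sup X_{k}>U)\geq\eta^{2}n/2\geq u$. Since $U/2\geq u$, Lemma \ref{spike} with $J=u$ gives
\[
\PP(\sup F\leq u)\leq e^{-u}+4(u+1)e^{-2\sqrt{u}}\leq e^{-\sqrt{\tau}}.
\]
This proves (\ref{goal}) in the last case.
\end{proof}

\section{Independent Multipoles and Almost Sure Bounds}

We now prove Theorem \ref{needlets}. For large $j$, write $\widetilde{\beta}_{j}=\sum_{\ell}X_{\ell}$, where $X_{\ell}$ is the multipole of degree $\ell\in[\ell_{j}/2,2\ell_{j}]$, and let $w_{\ell}:=\E X_{\ell}(x)^{2}$. The fields $X_{\ell}$ are independent and isotropic, hence of mean zero, and
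\[
\sum_{\ell}w_{\ell}=1,\qquad\Vert X_{\ell}\Vert_{2}^{2}=w_{\ell}R_{\ell}.
\]
By (\ref{spec}) and the continuity of $b$, we have $w_{\ell}\leq C/\ell_{j}$ for all $\ell$, and $w_{\ell}\geq c/\ell_{j}$ for at least $c\ell_{j}$ values of $\ell$.\medskip

\begin{proof}[Proof of Theorem \ref{needlets}]
(a) We have
\[
\sum_{\ell}\E\Vert X_{\ell}\Vert_{2}^{4}=\sum_{\ell}w_{\ell}^{2}\,\E R_{\ell}^{2}\leq C\ell_{j}^{-1/\kappa}.
\]
Proposition \ref{lower} thus applies with $L=\ell_{j}/2$ and $n=c\ell_{j}^{1/\kappa}$, for which $\tau\sim\sqrt{4\log\ell_{j}}$. This gives the bound in mean. The exceptional probabilities are at most $\exp(-cj^{1/4})$, so the Borel--Cantelli lemma gives the almost sure bound.

(b) Write $L:=\ell_{j}$, $\tau:=\sqrt{4\log L}$, $F:=\widetilde{\beta}_{j}$ and $\rho(x,y):=\E[F(x)F(y)]$. Every spherical harmonic $f$ of degree $\ell\geq1$ satisfies
\[
\Vert f\Vert_{\infty}\leq\sqrt{2\ell+1}\,\Vert f\Vert_{2},\qquad\Vert f\Vert_{4}\leq C\ell^{1/8}\Vert f\Vert_{2}.
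\]
The first bound follows from the addition theorem, and the second is due to Sogge \cite{sogge}. Hence $\Vert X_{\ell}\Vert_{\infty}=o(\tau)$ uniformly, and by isotropy
\[
\sum_{\ell}\E|X_{\ell}(x)|^{3}\leq\Big(\sum_{\ell}\E\Vert X_{\ell}\Vert_{4}^{4}\Big)^{1/2}\leq\Big(CL^{1/2}\sum_{\ell}w_{\ell}^{2}r_{\ell}^{2}\Big)^{1/2}\leq L^{-1/4+o(1)}.
\]
Let $|s|,|t|\leq2\tau$ and $S_{\ell}:=sX_{\ell}(x)+tX_{\ell}(y)$. Then $|S_{\ell}|=o(\log L)$, so that
\[
\E e^{S_{\ell}}=1+\tfrac{1}{2}\E S_{\ell}^{2}+e_{\ell},\qquad\sum_{\ell}|e_{\ell}|\leq L^{o(1)}\sum_{\ell}\E|S_{\ell}|^{3}\leq L^{-1/4+o(1)}.
\]
Also $\sum_{\ell}(\E S_{\ell}^{2})^{2}\leq L^{-1+o(1)}$. Taking logarithms and summing, we find, uniformly in $x,y,s,t$,
\begin{equation}
\log\E e^{sF(x)+tF(y)}=\frac{s^{2}+t^{2}}{2}+st\rho(x,y)+O(L^{-1/5}).  \label{laplace}
\end{equation}
The upper bounds now follow from Proposition \ref{upper}(i) and the Borel--Cantelli lemma.

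For the lower bounds, fix $\eta\in(0,1)$, put $u:=(1-\eta)\tau$, and define
\[
W_{x}:=\frac{e^{uF(x)}}{\E e^{uF(x)}},\qquad G_{x}:=\left\{|F(x)-u|\leq\eta u/2\right\}.
\]
By (\ref{laplace}), $\E[W_{x}e^{s(F(x)-u)}]\leq2e^{s^{2}/2}$ for $s=\pm\eta u/2$. Hence $\E[W_{x};G_{x}]\geq1-4e^{-\eta^{2}u^{2}/8}$. On $G_{x}$ we have $W_{x}\leq2e^{(1+\eta)u^{2}/2}\leq2L^{2-2\eta}$. By Lemma \ref{decor}, the pairs with $u^{2}\rho(x,y)>e^{-u}$ have measure at most $e^{O(u)}L^{-2}$. For all other pairs, (\ref{laplace}) gives $\E[W_{x}W_{y}]\leq1+O(e^{-u})$. Lemma \ref{second} therefore yields
\[
\PP\left(\sup F<(1-\eta/2)u\right)=O(e^{-u}).
\]
This is summable in $j$, and $\eta$ is arbitrary, so the almost sure lower bound holds. The bound in mean follows as it did from (\ref{goal}).

(c) Fix $A\geq1$ and put $r_{\ell}:=A\log(\ell+2)$. Let $\zeta_{\ell}$ take each of the values $\pm\sqrt{r_{\ell}}$ with probability $1/(2r_{\ell})$, and the value $0$ otherwise. Let $z_{\ell}$ be uniform on $S^{2}$, with all these variables independent. We use randomly centred Legendre waves, as in \cite{GM}:
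\[
T_{\ell}(x):=\zeta_{\ell}\,(2\ell+1)\sqrt{\frac{C_{\ell}}{4\pi}}\,P_{\ell}(\langle x,z_{\ell}\rangle).
\]
This field is isotropic, has independent multipoles and power spectrum $\{C_{\ell}\}$, and satisfies $R_{\ell}=\zeta_{\ell}^{2}\leq r_{\ell}$. Moreover $X_{\ell}(z_{\ell})=\pm\zeta_{\ell}\sqrt{(2\ell+1)w_{\ell}}$. There is hence a constant $c>0$, independent of $A$, such that for $U:=c\sqrt{A\log\ell_{j}}$ and large $j$,
\[
\sum_{\ell}\PP(\sup X_{\ell}>U)\geq\frac{c\,\ell_{j}}{A\log\ell_{j}}\geq U.
\]
Lemma \ref{spike} with $J=U$ gives $\PP(\sup\widetilde{\beta}_{j}\leq U/2)\rightarrow0$. It follows that the upper limit of $\sup\widetilde{\beta}_{j}/\sqrt{4\log\ell_{j}}$ is almost surely at least $c\sqrt{A}/4$, and the same bound holds for the expected values. Since $A$ is arbitrary, the proof is complete.
\end{proof}

\end{document}
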